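\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}

\title{The Cost of the Centroid Constant\\ for Gaussian Kernels on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
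Persistent homology with the Gaussian kernel uses pairwise kernel distances together with \emph{kernel weights}, which measure how far each point lies from the kernel centroid $\mu_P$ of the sample $P$. On a $d$-dimensional manifold in $\R^N$, Dutta and Dutta showed that $O(L/\e^2)$ Random Fourier Features preserve all pairwise distances, where $L$ is $d$ plus the logarithm of the normalized volume. Their best bound for the weighted filtrations is larger by the \emph{centroid constant} $c_P=2/(1-\|\mu_P\|)^2$, which is unbounded on every manifold.

We determine what this constant really costs. For one sample fixed in advance, $O(L/\e^2)$ features suffice, whatever $c_P$ is. For all samples with $c_P\le\chi$ at once, the worst-case number of features is
\[
\Theta\Bigl(\frac{L}{\e^2}+\frac{L^2}{\e}+\frac{\min\{N,\,d\log\chi\}}{\tau^2\e^2}\Bigr),
\]
where $\tau\ge1$ is the reach in units of the bandwidth, $N\ge L$ and $\chi\ge L^3$. So the dependence on $c_P$ drops from linear to logarithmic, and no further. Without a bound on $c_P$, dimensionality reduction can be impossible: there is a smooth closed curve in $\R^N$, of bounded length and reach at least one, on which no map into $\R^{N-3}$ preserves the weights of all samples up to a small constant relative error.
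\end{abstract}

\noindent\textbf{Keywords:} random Fourier features, kernel power distance, persistent homology, reach, lower bounds

\section{Introduction}

Kernel methods compare data points through their images in a Hilbert space. The Random Fourier Features (RFF) of Rahimi and Recht~\cite{RR} replace that space by a Euclidean space of small dimension. For the Gaussian kernel, the replacement changes distances between points by a factor of only $1\pm\e$~\cite{CP}. Dutta and Dutta~\cite{DD1} proved this for all pairs of points of a manifold of positive reach, and later~\cite{DD2} made the number of features independent of the ambient dimension.

Topological data analysis needs more than pairs. The kernel power distance of Phillips, Wang and Zheng~\cite{PWZ} weights each point by its squared distance from the kernel centroid of the sample, so that outliers enter the filtration late. A weight is a signed combination of squared pairwise distances, and its terms can nearly cancel. For this reason the interleaving theorem of~\cite{DD1} loses a factor $c_P$, called the centroid constant. It is large whenever the sample is concentrated relative to the bandwidth. We ask whether this loss is real.

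\medskip
\noindent\textbf{Problem.} How many features are needed to preserve the weighted filtrations of the samples of a manifold? In particular, can the centroid constant be removed, leaving a bound in terms of the accuracy and the dimension, volume and reach of the manifold?
\medskip

The answer depends on when the sample is chosen. If it is fixed before the features are drawn, the constant can be removed. If one embedding must serve all samples, as it does for pairwise distances, the constant costs a logarithm. When it is unrestricted, the ambient dimension returns linearly, for RFF and for every other embedding.

\subsection{Preliminaries and Related Work}

We rescale so that the bandwidth is one, and $K(x,y)=e^{-|x-y|^2/2}$. Let $\omega$ be a standard Gaussian vector in $\R^N$, with independent copies $\omega_1,\dots,\omega_t$. The exact feature map and the RFF map are
\[
\psi(x)=e^{i\langle\omega,x\rangle}\in L^2,\qquad
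\phi(x)=t^{-1/2}\bigl(e^{i\langle\omega_j,x\rangle}\bigr)_{j\le t}\in\mathbb C^t=\R^{2t}.
\]
The kernel distance is $D_K(x,y)=\|\psi(x)-\psi(y)\|$. Throughout, $\M\subset\R^N$ is a compact $C^2$ submanifold without boundary, not necessarily connected, of dimension $d\ge1$ and reach $\tau$. With $B^d$ the unit ball of $\R^d$, its \emph{complexity} is
\[
L=d+\log\max\Bigl\{e,\ \frac{\vol(\M)}{\vol(B^d)\min\{1,\tau\}^d}\Bigr\}.
\]

A \emph{sample} is a finite set $P\subset\M$ with at least two points. Its centroid is $\mu_P=\avg_{x\in P}\psi(x)$, and $c_P=2/(1-\|\mu_P\|)^2$. Given a map $f$ into a Hilbert space, the weight of $p\in P$ and the filtration value of a nonempty $S\subseteq P$ are
\[
w^f_P(p)=-\Bigl\|f(p)-\avg_{x\in P}f(x)\Bigr\|^2,\qquad
\rad_f^2(S)=\min_z\max_{p\in S}\bigl(\|z-f(p)\|^2-w_P^f(p)\bigr).
\]
The weighted \v Cech complex at level $\alpha$ consists of the $S$ with $\rad^2_f(S)\le\alpha$. The choice $f=\psi$ gives the filtration of the Gaussian kernel power distance. The choice $f=\phi$ gives its RFF version, with weights recomputed in the image.

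\begin{definition}
The map $f$ is \emph{$\e$-faithful} on $P$ if $|\rad_f^2(S)-\rad_\psi^2(S)|\le\e\rad_\psi^2(S)$ for all nonempty $S\subseteq P$.
\end{definition}

In other words, the two \v Cech filtrations are $(1\pm\e)$-interleaved by inclusions. The weighted Rips filtrations, formed by their flag complexes, are then interleaved as well.

Boissonnat and Dutta~\cite{BD} proved that $O(\e^{-2}\log n)$ features are faithful on $n$ points under a stable rank condition. (Their earlier preprint states polylogarithmic bounds without this condition; the published version assumes it.) On manifolds, \cite{DD1} converts an error $\e$ in pairwise distances into an error $O(\e c_P)$ in the filtration. The best bound known to us is \cite[Theorem~8]{DD2}, which has error $O(\e\sqrt{c_P})$ with $O(L/\e^2)$ features. It makes $\phi$ $\e$-faithful on all samples with $c_P\le\chi$ when
\begin{equation}\label{eq:old}
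t\gtrsim \chi L/\e^2 .
\end{equation}

Arya et al.~\cite{ABDL} treat the weights of the $k$-distance, and Cheng et al.~\cite{CJWW} treat kernel $k$-means costs. Both are nonnegative combinations of squared pairwise distances, so nothing cancels. Phillips and Tai~\cite{PT} sketch the kernel distance between two given point sets, with an additive error besides the relative one. Gribonval et al.~\cite{GBKT} obtain relative error for differences of separated mixtures with few components, by decomposing them into dipoles. Our upper bounds also reduce to a small family of functions, but the samples have arbitrary size and no separation.

\subsection{Our Contributions}

Let $\e,\delta\in(0,1/2]$ and put $\ell=L+\log(1/\delta)$. The letters $C,c$ denote positive absolute constants whose values may change.

\begin{theorem}[One sample]\label{thm:each}
Fix a sample $P\subset\M$. If $t\ge C\bigl(\ell/\e^2+\log^2(1/\delta)/\e\bigr)$, then $\phi$ is $\e$-faithful on $P$ with probability at least $1-\delta$.
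\end{theorem}

\begin{theorem}[All samples]\label{thm:all}
Let $\chi\in[2,\infty]$. If
\[
t\ge C\Bigl(\frac{\ell}{\e^2}+\frac{\ell^2}{\e}+\frac{\min\{N,\,L+d\log\chi\}}{\tau^2\e^2}\Bigr),
\]
then with probability at least $1-\delta$, the map $\phi$ is $\e$-faithful on every sample $P\subset\M$ with $c_P\le\chi$.
\end{theorem}

For $\tau\ge1$ and constant $\delta$, this bound is of order
\[
t^*=\frac{L}{\e^2}+\frac{L^2}{\e}+\frac{\min\{N,\,d\log\chi\}}{\tau^2\e^2}.
\]
All three terms are necessary, even for samples of at most three points. The failure is visible in the persistence diagram. It affects the \emph{first birth time} $\min_{p\in P}|w_P^f(p)|$, which is the left endpoint of the unique infinite bar.

\begin{theorem}[Matching lower bound]\label{thm:lower}
There are absolute constants $C_0,c>0$ with the following property. Let $d\ge1$, $\tau\ge1$, $L\ge C_0d\log(2\tau)$, $N\ge L$ and $\chi\in[L^3,\infty]$. Then there is a smooth closed $d$-manifold $\M\subset\R^N$, of reach at least $\tau$ and complexity at most $L$, such that for every $\e\in(0,1/2]$ and $1\le t\le ct^*$ the following holds with probability at least $3/4$. Some sample $P\subset\M$ with $|P|\le3$ and $c_P\le\chi$ has its first birth time changed by $\phi$ by a factor outside $[1-\e,1+\e]$.
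\end{theorem}

The third term grows until it reaches the ambient dimension. At that point no other embedding does better, even one designed for the manifold.

\begin{theorem}[No embedding without the centroid constant]\label{thm:none}
There are absolute constants $\e_0,C>0$ such that for every $N\ge4$ there is a smooth closed curve $\M\subset\R^N$, of length at most $C$ and reach at least $1$, for which no map $f:\M\to\R^{N-3}$ is $\e_0$-faithful on all samples.
\end{theorem}

On this curve, at constant accuracy, $O(1)$ features preserve all pairwise distances and any one given filtration. Preserving all filtrations takes dimension $\Theta(N)$.

\begin{remark}
The condition on $L$ in Theorem~\ref{thm:lower} is unavoidable up to a constant, by the volume bound (G3) below. We do not claim sharpness when $\tau<1$, $N<L$ or $\chi<L^3$; for bounded $\chi$, the bound~\eqref{eq:old} can be the smaller one. The manifold of Theorem~\ref{thm:lower} has several components, but one component, a sphere, already forces the third term.
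\end{remark}

\paragraph{Example [Three collinear points].}
Let $P=\{-r,0,r\}$ and let $r\to0$. Then $c_P\sim18/r^4$, and
\[
|w_P^\psi(0)|=\tfrac19\bigl(4D_K(0,r)^2-D_K(-r,r)^2\bigr)\sim r^4/3 .
\]
Both terms in the bracket are of order $r^2$. Shrinking the second by a factor $1-\e$ changes the weight by a relative amount of order $\e/r^2\asymp\e\sqrt{c_P}$. So the loss in~\cite{DD2} cannot be improved by any argument that uses only the distortion of pairwise distances.

\subsection{Proof Ideas}

The weight of $p$ is minus the squared norm of $F=\avg_{x\in P}(1-e^{i\langle\omega,x-p\rangle})$. We split off the linear part of each short chord, as in the L\'evy--Khintchine formula. This writes $F$ as one linear function, given by a \emph{drift} vector, plus a nonnegative combination of remainders. Every remainder has positive mean, so the remainders cannot cancel. All cancellation takes place inside the drift, before any frequency is sampled.

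The remainders grow quadratically in $\omega$. Their empirical norms therefore behave like empirical fourth moments, whose two-term deviation rate is known for linear forms~\cite{ACS}. This is the source of $L/\e^2+L^2/\e$. We obtain the rate for our functions by truncation and chaining, separating a few large coordinates from the rest in the manner of~\cite{ALPT,Me}.

The third term comes from the drift. A chord of length $r$ has a normal component of size up to $r^2/2\tau$. This is negligible next to the length of the chord, but not next to $\|F\|$, which can be of order $r^2$. The reach bounds the size of this component and says nothing about its direction. A bound $c_P\le\chi$ hides the scales below $\chi^{-1/4}$, which leaves room for about $\chi^{d/4}$ unrelated directions. We realize them with small bumps, a familiar device in lower bounds for manifold estimation~\cite{AL}. For Theorem~\ref{thm:none} we place the bumps at different scales around one point and apply the Borsuk--Ulam theorem.

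\subsection{Applications}

\paragraph{Finite point clouds.}
The proof of Theorem~\ref{thm:each} also removes the stable rank condition from the bound of~\cite{BD}.

\begin{corollary}\label{cor:finite}
Let $P\subset\R^N$ be any set of $n\ge2$ points. If $t\ge C\bigl(\e^{-2}\log(n/\delta)+\e^{-1}\log^2(1/\delta)\bigr)$, then $\phi$ is $\e$-faithful on $P$ with probability at least $1-\delta$.
\end{corollary}

\paragraph{Manifolds with slowly varying curvature.}
A bound on one more derivative can replace the bound on $c_P$. Let $\Pi_p$ be the orthogonal projection onto $T_p\M$.

\begin{corollary}\label{cor:smooth}
Suppose that $\Lambda\ge2$ and that bilinear maps $A_p:\R^N\times\R^N\to\R^N$ satisfy, for all $p,x\in\M$,
\[
\|A_p\|\le\Lambda,\qquad \|A_p-A_x\|\le\Lambda|x-p|,\qquad
|\tau(I-\Pi_p)(x-p)-A_p(x-p,x-p)|\le\Lambda|x-p|^3 .
\]
Then Theorem~\ref{thm:all} holds for all samples, with $\log\Lambda$ in place of $\log\chi$.
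\end{corollary}

Every compact $C^3$ manifold satisfies the hypothesis for some $\Lambda$. One takes for $A_p$ the second fundamental form, applied to the tangential components and multiplied by $\tau/2$.

\subsection{Roadmap}

Section~\ref{sec:prelim} lists the tools we use. Section~\ref{sec:decomp} decomposes the weights, and Section~\ref{sec:drift} bounds the drift. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Appendix~\ref{sec:conc} proves the concentration inequality.

\section{Background and Preliminaries}\label{sec:prelim}

For a function $f$ of $\omega$, write $\E_tf=\frac1t\sum_jf(\omega_j)$. Let $\|f\|_q$ and $\|f\|_{t,q}$ be the $L^q$ norms for $\E$ and $\E_t$; we omit $q$ when $q=2$. We use $\|\cdot\|_{t,q}$ for vectors in $\R^t$ too, while $|\cdot|$ is the unnormalized Euclidean norm. Put $\lambda_v(\omega)=\langle\omega,v\rangle$. The Gaussian width of $V\subset\R^N$ is $W(V)=\E\sup_{v\in V}|\lambda_v|$, and $\cN(V,\eta)$ is the least size of an $\eta$-net contained in $V$.

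\subsection{Probabilistic Inequalities}

Besides Hoeffding's inequality, we use the following standard results~\cite{Ve,AT,VW}.
\begin{itemize}
\item[(P1)] \emph{Gaussian concentration.} An $a$-Lipschitz function of a standard Gaussian vector has variance at most $a^2$, and exceeds its mean by more than $a\sqrt{2x}$ with probability at most $e^{-x}$.
\item[(P2)] \emph{Dudley.} If $V$ lies in the unit ball, then $W(V)\le 1+C\int_0^1\sqrt{\log\cN(V,\eta)}\,d\eta$.
\item[(P3)] \emph{Sudakov--Fernique.} If Gaussian processes $X,Y$ have the same means and $\E(X_a-X_b)^2\le\E(Y_a-Y_b)^2$ for all $a,b$, then $\E\sup X\le\E\sup Y$.
\item[(P4)] \emph{Matrix deviation.} If $V$ lies in the unit ball, then $\sup_{v\in V}\bigl|\|\lambda_v\|_t-|v|\bigr|\le C(W(V)+\sqrt x)/\sqrt t$ with probability at least $1-2e^{-x}$.
\item[(P5)] \emph{Symmetrization.} If every function $h$ in a class has variance at most $tu^2/8$, and $\zeta_j$ are independent random signs, then
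\[
\mathbb P\Bigl(\sup_h|(\E_t-\E)h|>u\Bigr)\le4\,\mathbb P\Bigl(\sup_h\Bigl|\frac1t\sum_j\zeta_jh(\omega_j)\Bigr|>\frac u4\Bigr).
\]
\end{itemize}

\begin{lemma}[Large and moderate coordinates]\label{lem:split}
Let $x\ge1/2$. Each of the following holds with probability at least $1-e^{-x}$.
\begin{itemize}
\item[(i)] For a fixed real $1$-Lipschitz function $\nu$ with $\|\nu\|_{10}\le2$, we can write $(\nu(\omega_j))_j=y+z$ with $|y|^2\le Cx$ and $\|z\|_{t,10}\le C$.
\item[(ii)] For a fixed subset $V$ of the unit ball and every $v\in V$, we can write $(\lambda_v(\omega_j))_j=y+z$ with $|y|^2\le C(W(V)^2+x)$ and $\|z\|_{t,10}\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $A$ be the matrix with rows $\omega_j$, and let $Q=\{z\in\R^t:\|z\|_{t,10}\le3\}$. Scaling a vector into $Q$ shows that $\dist(z,Q)\le\sqrt t\,(\|z\|_{t,10}-3)_+$. The variable $\|\nu\|_{t,10}$ has mean at most $2$ and is $t^{-1/10}$-Lipschitz in $A$. By (P1),
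\begin{equation}\label{eq:distQ}
\E\dist\bigl((\nu(\omega_j))_j,Q\bigr)\le\sqrt t\int_1^\infty e^{-t^{1/5}u^2/2}\,du\le C .
\end{equation}
This distance is $1$-Lipschitz in $A$, so (P1) gives (i).

For (ii), let $h$ be the support function of $\sqrt2Q$, so that $\dist(Av,\sqrt2Q)=\sup_{|a|\le1}(\langle a,Av\rangle-h(a))$. We have $\|av^\top-a'v'^\top\|_F^2\le2|a-a'|^2+2|v-v'|^2$. Hence (P3) compares this process in $(a,v)$ with $\sqrt2\langle g,a\rangle+\sqrt2\langle\omega,v\rangle-h(a)$, where $g$ is an independent standard Gaussian vector in $\R^t$. By~\eqref{eq:distQ} for a linear $\nu$,
\[
\E\sup_{v\in V}\dist(Av,\sqrt2Q)\le\sqrt2\,W(V)+\sqrt2\,\E\dist(g,Q)\le\sqrt2\,W(V)+C .
\]
The supremum is $1$-Lipschitz in $A$, and (P1) finishes the proof.
\end{proof}

\subsection{Manifold Geometry}

We need three facts about reach.
\begin{itemize}
\item[(G1)] A closed submanifold has reach at least $\tau$ if and only if $|(I-\Pi_p)(x-p)|\le|x-p|^2/2\tau$ for all its points $p,x$ \cite[Theorem~4.18]{Fe}.
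\item[(G2)] $\|\Pi_p-\Pi_x\|\le|x-p|/\tau$ for $p,x\in\M$ \cite{BLW}.
\item[(G3)] For $r\le\tau/2$, a ball of radius $r$ centred on $\M$ meets $\M$ in volume at least $(r/2)^d\vol(B^d)$ \cite[Lemma~5.3]{NSW}.
\end{itemize}
Let $U$ consist of the chord directions $(x-p)/|x-p|$ and the unit tangent vectors of $\M$. The next estimate is known~\cite{Cl,EW,DD2}; we include the short proof.

\begin{lemma}[Nets]\label{lem:nets}
If $V$ is $\M$, $\M-\M$ or $U$, then $\log\cN(V,\eta)\le C(L+d\log(1/\eta))$ for $0<\eta\le1$. In particular, $W(U)^2\le CL$.
\end{lemma}

\begin{proof}
Put $\rho=\min\{1,\tau\}$. By (G3) and packing, $\log\cN(\M,\eta\rho)\le L+d\log(4/\eta)$. This handles $\M$ and $\M-\M$.

For $U$, take an $(\eta^2\rho/8)$-net of $\M$. The direction of a chord of length at least $\eta\rho$ is within $\eta$ of the direction of a chord of the net. By (G1) and (G2), every other element of $U$ is within $\eta$ of the unit ball of the tangent space at a net point. Each such ball has an $\eta$-net of size $(3/\eta)^d$. This covers $U$ by balls of radius $2\eta$, and it remains to move their centres into $U$ and rescale $\eta$. The bound on $W(U)$ follows from (P2).
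\end{proof}

\subsection{Weighted Filtrations}

The following is a form of the simplex distortion lemma of~\cite{BD}.

\begin{lemma}\label{lem:simplex}
If $f$ preserves the weights and the squared pairwise kernel distances of $P$ up to a factor $1\pm\e$, then $f$ is $\e$-faithful on $P$.
\end{lemma}

\begin{proof}
By the minimax theorem, with $a$ ranging over the probability vectors on $S$,
\[
\rad_f^2(S)=\max_a\Bigl(\frac12\sum_{p,q\in S}a_pa_q\|f(p)-f(q)\|^2+\sum_{p\in S}a_p|w_P^f(p)|\Bigr).
\]
All terms are nonnegative, and each is preserved up to $1\pm\e$.
\end{proof}

Conversely, a faithful map preserves the weights, since $\rad_f^2(\{p\})=|w^f_P(p)|$.

\section{Decomposition of the Kernel Weights}\label{sec:decomp}

\subsection{Drift and Remainder}

For $0\le r\le1$ and $y\in\R$, define
\[
G_r(y)=-iy\int_0^1e^{i\theta ry}\,d\theta,\qquad H_r(y)=y^2\int_0^1(1-\theta)e^{i\theta ry}\,d\theta .
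\]
Taylor's formula gives $1-e^{iry}=rG_r(y)=-iry+r^2H_r(y)$. In particular $\partial_yH_r=iG_r$, and
\begin{equation}\label{eq:deriv}
|G_r|\le|y|,\quad|\partial_yG_r|\le1,\quad|\partial_rG_r|\le y^2,\qquad
|H_r|\le \tfrac12y^2,\quad|\partial_yH_r|\le|y|,\quad|\partial_rH_r|\le|y|^3 .
\end{equation}
We use three classes of functions of $\omega$, where $\Delta\in\M-\M$, $u\in U$ and $r\in[0,1]$:
\[
\A_0=\{1-e^{i\lambda_\Delta}\},\qquad \A_1=\{G_r(\lambda_u)\},\qquad \A_2=\{H_r(\lambda_u)\}.
\]
We also use the elementary bounds
\begin{equation}\label{eq:profile}
\tfrac13\min\{1,r^2\}\le1-e^{-r^2/2}\le\min\{1,r^2\}\qquad(r\ge0).
\end{equation}
They show that, for $p,x\in\M$,
\begin{equation}\label{eq:chord}
1-e^{i\lambda_{x-p}}=af\quad\text{with } f\in\A_0\cup\A_1\text{ and }a=\min\{1,|x-p|\}\le2D_K(p,x).
\end{equation}

For a point $p$ of a sample $P$, put
\[
F_{p,P}=\avg_{x\in P}\bigl(1-e^{i\lambda_{x-p}}\bigr),\qquad
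b_{p,P}=\avg_{x\in P}\,(x-p)\mathbf 1_{|x-p|\le1},\qquad
m_{p,P}=\avg_{x\in P}\min\{1,|x-p|^2\}.
\]
We call $b_{p,P}$ the \emph{drift}, and drop the subscripts when they are clear. Since $F=e^{-i\lambda_p}(\psi(p)-\mu_P)$, the two weights to be compared are
\[
|w_P^\psi(p)|=\|F\|^2\qquad\text{and}\qquad|w_P^\phi(p)|=\|F\|_t^2 .
\]

\begin{lemma}[Decomposition without cancellation]\label{lem:decomp}
We have $F=-i\lambda_b+mh$, where $h$ is a convex combination of members of $\A_0\cup\A_2$. Moreover,
\[
\sqrt{2/c_P}\le m\le3\|F\|\qquad\text{and}\qquad|b|\le7\|F\| .
\]
\end{lemma}

\begin{proof}
A chord $x-p=ru$ with $0<r\le1$ contributes $-i\lambda_{x-p}+r^2H_r(\lambda_u)$ to the average, and a longer chord contributes a member of $\A_0$. This gives the decomposition. By~\eqref{eq:profile}, $\E F=\avg_x(1-K(x,p))$ lies in $[m/3,m]$. Also
\[
\sqrt{2/c_P}=1-\|\mu_P\|\le1-\langle\mu_P,\psi(p)\rangle=\E F\le\|F\| .
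\]
Finally $\|h\|\le2$, so $|b|=\|\lambda_b\|\le\|F\|+2m\le7\|F\|$.
\end{proof}

\subsection{Uniform Control of the Building Blocks}

In this subsection assume $t\ge\ell/\e^2$, and put $T=\e^{-1/3}$.

\begin{definition}
A class $\A$ of functions of $\omega$ is \emph{tame} if $\|f\|_5\le C$ for all $f\in\A$, and there are deterministic maps $\pi_k:\A\to\A$, $k\ge0$, taking at most $e^{C\ell(k+1)}$ values, with the following property. With probability at least $1-C\delta$, for all $f\in\A$ and $k\ge0$,
\[
\text{(a)}\quad\|f-\pi_kf\|_{t,1}\le C2^{-k/2},\qquad\qquad
\text{(b)}\quad\E_t\bigl[|f|^2\min\{|f|,T\}^3\bigr]\le C .
\]
\end{definition}

A union of boundedly many tame classes is tame. Condition (b) holds whenever
\begin{equation}\label{eq:crit}
|f(\omega_j)|\le a_j+a'_j\quad\text{with}\quad a_j,a_j'\ge0,\quad|a|^2\le C\e t,\quad\|a'\|_{t,5}\le C,
\end{equation}
because the $j$th term in (b) is then at most $4T^3a_j^2+32(a'_j)^5$.

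\begin{proposition}[Concentration of products]\label{prop:conc}
Let $\A$ be tame.
\begin{itemize}
\item[(i)] With probability at least $1-C\delta$, we have $|(\E_t-\E)f\bar g|\le C\e$ for all $f,g\in\A$.
\item[(ii)] Suppose also that $t\ge\ell^2$ and that each member of $\A$ is a function of a single linear form. Let $B$ be a subset of the unit ball with $W(B)^2\le\e^2t$. Then the conclusion of (i) holds for all $f,g\in\A\cup\{\lambda_b:b\in B\}$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{sec:conc}. When the conclusion holds, expanding the square shows that every linear combination $f=\sum_na_nf_n$ of these functions satisfies
\begin{equation}\label{eq:bilinear}
\bigl|\|f\|_t^2-\|f\|^2\bigr|\le C\e\Bigl(\sum_n|a_n|\Bigr)^2 .
\end{equation}

\begin{lemma}\label{lem:tame}
The classes $\A_0$ and $\A_1$ are tame. If $t\ge\ell^2/\e$, so is $\A_2$. If $t\ge\log^2(1/\delta)/\e$, so is the class consisting of one fixed function $F_{p,P}/\|F_{p,P}\|$.
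\end{lemma}

\begin{proof}
The moment bounds for $\A_0,\A_1,\A_2$ are clear from~\eqref{eq:deriv}.

\textbf{Condition (b).} By Lemmas~\ref{lem:split}(ii) and~\ref{lem:nets}, with probability at least $1-\delta$ every $u\in U$ has $(\lambda_u(\omega_j))_j=y+z$, where $|y|^2\le C\ell$ and $\|z\|_{t,10}\le C$. At $\omega_j$, members of $\A_0$, $\A_1$ and $\A_2$ are bounded by $2$, by $|y_j|+|z_j|$ and by $y_j^2+z_j^2$, respectively. Since $\sum_jy_j^4\le C\ell^2$, the criterion~\eqref{eq:crit} applies in each case. We also get $\|\lambda_u\|_t\le C$, and $\|\lambda_u\|_{t,4}\le C$ when $t\ge\ell^2$.

\textbf{Condition (a).} Let $V$ be $U$ or $\M-\M$. For $v\in V$, let $v_k$ be a nearest point in a smallest $2^{-k}$-net of $V$. By Lemma~\ref{lem:nets} there are at most $e^{C\ell(k+1)}$ pairs $(v_k,v_{k+1})$. By (P1) and a union bound, with probability at least $1-\delta$ all of them satisfy
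\[
\|\lambda_{v_{k+1}-v_k}\|_t\le2^{1-k}\Bigl(1+C\sqrt{\ell(k+1)/t}\Bigr)\qquad(k\ge0).
\]
Summing over the levels gives $\|\lambda_{v-v_k}\|_t\le C2^{-k/2}$. Let $\pi_k$ replace $u$ or $\Delta$ by its net point and round $r$ to a multiple of $2^{-k}$. By~\eqref{eq:deriv}, the difference $|f-\pi_kf|$ in the three classes is at most
\[
|\lambda_{\Delta-\Delta_k}|,\qquad|\lambda_{u-u_k}|+2^{-k}\lambda_u^2,\qquad
(|\lambda_u|+|\lambda_{u_k}|)\,|\lambda_{u-u_k}|+2^{-k}|\lambda_u|^3 .
\]
The Cauchy--Schwarz inequality now gives (a).

\textbf{One fixed function.} Here (a) is trivial. Lemma~\ref{lem:decomp} gives $|F|/\|F\|\le C(1+\nu^2)$, where $\nu\ge0$ and $\nu^2$ is a convex combination of functions $\lambda_v^2$ with $|v|\le1$. The seminorm $\nu$ is $1$-Lipschitz, and $\|\nu\|_{10}^2=\|\nu^2\|_5\le945^{1/5}<4$. This gives the moment bound. Lemma~\ref{lem:split}(i), with $x=\log(1/\delta)$, splits $(\nu(\omega_j))_j=y+z$ with $\sum_jy_j^4\le C\log^2(1/\delta)\le C\e t$. So~\eqref{eq:crit} applies again.
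\end{proof}

\section{Controlling the Drift on a Manifold}\label{sec:drift}

For a family $\mathcal F$ of samples, define the set of normalized drifts
\[
B_{\mathcal F}=\Bigl\{\frac{b_{p,P}}{7\|F_{p,P}\|}:\ p\in P\in\mathcal F\Bigr\}.
\]
It lies in the unit ball by Lemma~\ref{lem:decomp}. We compare it with the \emph{curvature vectors} at scale $s\in[0,1]$,
\[
V_s=\Bigl\{\frac{\tau(I-\Pi_p)(x-p)}{|x-p|^2+s^2}:\ p,x\in\M,\ 0<|x-p|\le1\Bigr\}.
\]
By (G1) these have length at most $1/2$, so $W(V_s)^2\le N$.

\begin{lemma}[Covering the curvature vectors]\label{lem:curv}
For $s,\eta\in(0,1]$ we have $\log\cN(V_s,\eta)\le C\bigl(L+d\log\frac1{s\eta}\bigr)$. Hence $W(V_s)^2\le C(L+d\log(1/s))$.
\end{lemma}

\begin{proof}
Let $v,v'\in V_s$ come from pairs $(p,x)$ and $(p',x')$ with $|p-p'|,|x-x'|\le\gamma\le1$. Their numerators differ by $\tau$ times
\[
(I-\Pi_p)(x-x')+(I-\Pi_p)(p'-p)+(\Pi_{p'}-\Pi_p)(x'-p').
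\]
In the first term write $I-\Pi_p=(I-\Pi_x)+(\Pi_x-\Pi_p)$. By (G1) and (G2), the three terms have lengths at most $(\gamma^2/2+\gamma)/\tau$, $\gamma^2/2\tau$ and $\gamma/\tau$. So the numerators differ by at most $3\gamma$. The denominators differ by at most $4\gamma$, and $|v'|\le1/2$. Therefore $|v-v'|\le5\gamma/s^2$. Now apply Lemma~\ref{lem:nets} to $\M$ at scale $\eta s^2/10$, and then (P2).
\end{proof}

\begin{lemma}[Width of the drifts]\label{lem:width}
Suppose that $c_P\le\chi$ for all $P\in\mathcal F$, and put $s=(2/\chi)^{1/4}$. Then $W(B_{\mathcal F})\le W(U)+W(V_s)/\tau$.
\end{lemma}

\begin{proof}
The tangential part $\Pi_pb$ is a multiple of a vector of $U$, with coefficient at most $7\|F\|$. The normal part $(I-\Pi_p)b$ is a nonnegative combination of vectors of $V_s$, whose coefficients add up to at most $(m+s^2)/\tau$. Lemma~\ref{lem:decomp} gives $s^2\le m\le3\|F\|$, so this sum is at most $6\|F\|/\tau$. Thus $\sup_{B_{\mathcal F}}|\lambda_b|\le\sup_U|\lambda_u|+\tau^{-1}\sup_{V_s}|\lambda_v|$ at every $\omega$.
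\end{proof}

\section{Approximation of the Weighted Filtrations}\label{sec:upper}

In this section it is enough to obtain error $C\e$ with probability $1-C\delta$, since $\e$ and $\delta$ can then be rescaled. By~\eqref{eq:chord} and~\eqref{eq:bilinear}, Proposition~\ref{prop:conc} for a class containing $\A_0\cup\A_1$ preserves all squared pairwise distances up to $1\pm C\e$. This recovers the Gaussian case of the pairwise theorem of~\cite{DD2}. By Lemma~\ref{lem:simplex}, only the weights remain.

\subsection{One Sample}

\begin{proof}[Proof of Theorem~\ref{thm:each} and Corollary~\ref{cor:finite}]
As in \cite[Section~3]{PWZ}, choose a point $q\in P$ for which $\psi(q)$ is closest to $\mu_P$. By Lemma~\ref{lem:tame}, Proposition~\ref{prop:conc}(i) applies to $\A_0\cup\A_1\cup\{F_{q,P}/\|F_{q,P}\|\}$. For any $p\in P$,
\[
e^{i\lambda_{p-q}}F_{p,P}=F_{q,P}-\bigl(1-e^{i\lambda_{p-q}}\bigr).
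\]
The choice of $q$ gives $\|F_{q,P}\|\le\|F_{p,P}\|$, and hence $D_K(p,q)\le2\|F_{p,P}\|$. By~\eqref{eq:chord}, the right side is a combination of two members of the class, with coefficients of total modulus at most $5\|F_{p,P}\|$. The left side has the same modulus as $F_{p,P}$ at every $\omega$. So~\eqref{eq:bilinear} preserves the weight of $p$ up to $1\pm C\e$.

The manifold was used only through the covering numbers of $U$ and $\M-\M$. For an arbitrary set of $n$ points, replace these by its chord directions and its differences. Each set has at most $n^2$ elements, so the proof applies with $L=\log(2n)$.
\end{proof}

\subsection{All Samples at Once}

\begin{theorem}[Arbitrary families]\label{thm:family}
Let $\mathcal F$ be a family of samples of $\M$. If
$t\ge C\bigl((\ell+W(B_{\mathcal F})^2)/\e^2+\ell^2/\e\bigr)$,
then with probability at least $1-\delta$, the map $\phi$ is $\e$-faithful on every $P\in\mathcal F$.
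\end{theorem}

\begin{proof}
By Lemma~\ref{lem:tame}, Proposition~\ref{prop:conc}(ii) applies to $\A_0\cup\A_1\cup\A_2$ and $B_{\mathcal F}$. By Lemma~\ref{lem:decomp}, each $F_{p,P}$ with $P\in\mathcal F$ is a combination of these functions with coefficients of total modulus at most $10\|F_{p,P}\|$. Apply~\eqref{eq:bilinear}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\mathcal F=\{P:c_P\le\chi\}$. Lemmas~\ref{lem:nets}, \ref{lem:curv} and~\ref{lem:width}, together with $W(V_s)^2\le N$, give
\[
W(B_{\mathcal F})^2\le C\bigl(L+\tau^{-2}\min\{N,\,L+d\log\chi\}\bigr).
\]
Apply Theorem~\ref{thm:family}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
We cover $V_0$ at scale $\eta\in(0,1]$. A vector coming from a chord $x-p=ru$ with $r\le\eta/\Lambda$ is within $\eta$ of $A_p(u,u)$. This is a $C\Lambda$-Lipschitz function of $(p,u)\in\M\times U$. A vector coming from a longer chord is within $\eta$ of the corresponding vector of $V_s$, where $s=\eta^2/\Lambda$. Lemmas~\ref{lem:nets} and~\ref{lem:curv} therefore give $\log\cN(V_0,C\eta)\le C(L+d\log(\Lambda/\eta))$. By (P2), $W(V_0)^2\le C(L+d\log\Lambda)$. Now use Lemma~\ref{lem:width} with $\chi=\infty$, and Theorem~\ref{thm:family}.
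\end{proof}

\begin{remark}[The width is necessary for every family]
Suppose that $W=W(B_{\mathcal F})\ge CL$ with $C$ large. By (P1), with probability at least $3/4$ we have $\sup_{B_{\mathcal F}}|\lambda_b(\omega_1)|>W/2$ and $\sup_U\lambda_u(\omega_1)^2=O(L)$. Lemma~\ref{lem:decomp} then gives a function $F=F_{p,P}$ with $|F(\omega_1)|\ge W\|F\|$. Since $\|F\|_t^2\ge|F(\omega_1)|^2/t$, faithfulness on $\mathcal F$ forces $t\ge W^2/2$. So for each manifold and each family, the width of the drifts determines the number of features up to a factor polynomial in $L/\e$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

\subsection{Manifolds with Prescribed Bumps}

Fix a smooth planar convex body that is symmetric about the vertical axis and is the $4$-neighbourhood of a convex set. Choose it so that its boundary contains $[-1,1]\times\{0\}$ and is also flat near its other point on the axis. Rotating the boundary about the axis gives a smooth convex hypersurface $\Sigma\subset\R^{d+1}$. It contains $B^d\times\{0\}$ and has reach at least $4$. It lies in a ball whose radius is an absolute constant, so $\vol(\Sigma)\le C^d\vol(B^d)$.

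Fix a smooth function $\theta(z)=\theta_0(|z|^2)$ with $\theta(0)=1$ that vanishes for $|z|\ge1/4$. A \emph{bump} with centre $z_0\in\R^{d+1}$, scale $r\le1$ and direction $v\in S^{k-1}$ is the map
\[
z\mapsto\frac{\kappa r^2}{\tau}\,\theta\Bigl(\frac{z-z_0}{r}\Bigr)v\in\R^k ,
\]
where $\kappa\in(0,1]$ is a small absolute constant.

\begin{lemma}\label{lem:bump}
Let $\tau\ge1$, and let $g$ be a finite sum of bumps with disjoint supports. The graph of $g$ over $\tau\Sigma$ has reach at least $\tau$ and volume at most $(C\tau)^d\vol(B^d)$.
\end{lemma}

\begin{proof}
The operator norms of $D\theta$ and $D^2\theta$ are bounded independently of $d$. So for small $\kappa$ we have $\|Dg\|\le1$ and $\|D^2g\|\le1/2\tau$. The first bound gives the volume estimate. For $z,z+\Delta\in\tau\Sigma$, let $u$ be the projection of $\Delta$ onto $T_z(\tau\Sigma)$, so that $|\Delta-u|\le|\Delta|^2/8\tau$. The chord $(\Delta,g(z+\Delta)-g(z))$ differs from the tangent vector $(u,Dg(z)u)$ by at most $2|\Delta-u|+|\Delta|^2/4\tau\le|\Delta|^2/2\tau$. Apply (G1).
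\end{proof}

Let $\Gamma_k$ be a $1/2$-net of $S^{k-1}$ with $\Gamma_k=-\Gamma_k$ and $|\Gamma_k|\le10^k$. For each $y\in\R^k$, some $v\in\Gamma_k$ has $\langle y,v\rangle\ge\frac78|y|$.

\subsection{Random Fourier Features}

\begin{lemma}[A badly correlated direction]\label{lem:tilt}
Let $k$ be larger than an absolute constant, let $0<h\le1/(2\sqrt k)$, and fix $\beta\in\R^t$. Let $\omega_1',\dots,\omega_t'$ be independent standard Gaussian vectors in $\R^k$. With probability at least $0.98$, some $v\in\Gamma_k$ satisfies
\[
\sum_j\beta_j\sin\bigl(h\langle\omega_j',v\rangle\bigr)\ge h|\beta|\sqrt k/16 .
\]
\end{lemma}

\begin{proof}
We may assume $|\beta|=1$. The vector $g=\sum_j\beta_j\omega_j'$ is standard Gaussian, so $\sqrt k/2\le|g|\le2\sqrt k$ with probability at least $0.99$. In that case choose $v$, as a function of $g$ alone, with $a=\langle g,v\rangle\in[\sqrt k/4,2\sqrt k]$.

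Given $g$, the vector $y=(\langle\omega'_j,v\rangle)_j$ is $a\beta$ plus a standard Gaussian vector in $\beta^\perp$. The sum $S=h^{-1}\sum_j\beta_j\sin(hy_j)$ is $1$-Lipschitz in $y$, so its conditional variance is at most $1$. Since $|ha\beta_j|\le1$, its conditional mean is
\[
h^{-1}\sum_j\beta_j\sin(ha\beta_j)\,e^{-h^2(1-\beta_j^2)/2}\ge a/2 .
\]
By Chebyshev's inequality, $S\ge\sqrt k/8-10\ge\sqrt k/16$ with conditional probability at least $0.99$.
\end{proof}

We also use a consequence of Markov's inequality. Among $t$ independent standard Gaussians $\xi_j$, at least half satisfy $0.005\le|\xi_j|\le4$, with probability at least $0.98$. On that event, for $0<r\le1/4$,
\begin{equation}\label{eq:small}
\|\sin(r\xi)\|_t\ge cr\qquad\text{and}\qquad\|\sin(r^2\xi)\cos(r\xi)\|_t\ge cr^2 .
\end{equation}
Finally, suppose that $|P|\le3$ and that two points of $P$ are at distance at least $r$, where $r\le1$. By~\eqref{eq:profile}, $1-\|\mu_P\|\ge\frac12\avg_{x,y\in P}(1-K(x,y))\ge r^2/27$. Hence
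\begin{equation}\label{eq:cP}
c_P\le(7/r)^4 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\chi<\infty$, since $t^*$ is constant for large $\chi$. Taking $C_0$ large makes $L$, $N$ and $\chi$ as large as needed, and ensures $d+1\le N/2$.

\textbf{The manifold.} Put
\[
r=7\chi^{-1/4},\qquad k=\bigl\lfloor\min\{N/2,\ d\log_{10}(1/8r)\}\bigr\rfloor\asymp\min\{N,d\log\chi\}.
\]
Since $d\le\chi^{1/3}$, we have $r^2k\le C\chi^{-1/6}\log\chi$, which is as small as needed. The ball $\frac12B^d$ contains at least $(8r)^{-d}\ge10^k$ points at mutual distance at least $4r$. Assign a different one, $z_v$, to each $v\in\Gamma_k$, and place there a bump of scale $r$ and direction $v$. The graph over $\tau\Sigma$ is one component of $\M$, and lies in $\R^{d+1}\times\R^k\subseteq\R^N$.

Next let $n=\lfloor L/10\rfloor$, and regard $\R^n$ as a subspace of $\R^N$ orthogonal to the first coordinate vector $e_1$. For each $v\in\Gamma_n$, add a rigid copy of $\tau\Sigma$ whose flat disc, centred at a point $p_v$, is parallel to $e_1+v$. Place the components at mutual distance at least $2\tau$. By Lemma~\ref{lem:bump} and (G1), the reach is at least $\tau$. The complexity is at most $n\log10+Cd\log(2\tau)\le L$.

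\textbf{Step 1: the term $k/(\tau\e)^2$.} Let $h=\kappa r^2/\tau$, and consider
\[
P_v=\bigl\{(z_v,hv),\ (z_v+(r^2+r)e_1,0),\ (z_v+(r^2-r)e_1,0)\bigr\}.
\]
The first point is the top of a bump, and the other two lie outside all bumps. By~\eqref{eq:cP}, $c_{P_v}\le\chi$. Write $\xi=\lambda_{e_1}$, and put
\[
Z=e^{ir^2\xi}\cos(r\xi),\qquad E_v=e^{ih\lambda_v}-Z .
\]
Up to a common factor of modulus one, the three functions $\psi(p)-\mu_{P_v}$ are
\begin{equation}\label{eq:three}
\tfrac23E_v\qquad\text{and}\qquad\pm ie^{ir^2\xi}\sin(r\xi)-\tfrac13E_v .
\end{equation}
We have $|E_v|\le r^2(|\lambda_v|+|\xi|+\xi^2)$, so $\|E_v\|\le Cr^2$. Also $|\lambda_v|\le|\omega'|$, where $\omega'$ is the component of $\omega$ in $\R^k$. So by Markov's inequality, with probability at least $0.98$, all $v$ satisfy $\|E_v\|_t\le Cr^2\sqrt k$. This is much smaller than $r$. By~\eqref{eq:small} and~\eqref{eq:three}, the top of the bump is then born first in both filtrations.

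The true first birth time is $\alpha=\frac49\|E_v\|^2\le Cr^4$, which does not depend on $v$. Its RFF version is $\hat\alpha_v=\frac49\|E_v\|_t^2$, and
\[
\hat\alpha_{-v}-\hat\alpha_v=\frac{16}{9t}\sum_j\beta_j\sin\bigl(h\langle\omega'_j,v\rangle\bigr),\qquad
\beta_j=\sin(r^2\xi_j)\cos(r\xi_j).
\]
The vector $\beta$ is independent of the $\omega_j'$, and $|\beta|\ge cr^2\sqrt t$ by~\eqref{eq:small}. Lemma~\ref{lem:tilt} gives a $v$ for which this difference is at least $cr^4\tau^{-1}\sqrt{k/t}$. For $t\le c_1k/(\tau\e)^2$, with $c_1$ small, it exceeds $2\e\alpha$. So one of $P_v$ and $P_{-v}$ has the required error.

\textbf{Step 2: the term $n/\e^2$.} Put $s=1/(4\sqrt n)$, so that $(7/s)^4\le L^3\le\chi$. Consider the samples $\{p_v,\,p_v+s(e_1+v)\}$ for $v\in\Gamma_n$. By~\eqref{eq:cP} they are admissible. The two points have equal weights. The true first birth time is $\alpha=\frac12(1-e^{-s^2})\le s^2$, and its RFF version is $\hat\alpha_v=\frac12\E_t[1-\cos(s\xi+s\lambda_v)]$. Thus
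\[
\hat\alpha_v-\hat\alpha_{-v}=\E_t[\sin(s\xi)\sin(s\lambda_v)] .
\]
By~\eqref{eq:small} and Lemma~\ref{lem:tilt}, some $v$ makes this at least $cs^2\sqrt{n/t}$. This exceeds $2\e\alpha$ when $t\le c_2n/\e^2$.

\textbf{Step 3: the term $n^2/\e$.} Suppose that $c_2n/\e^2<t\le c_3n^2/\e$, where $c_3\le1$. Eliminating $\e$ gives $t\le n^3/c_2$. Consider the samples $\{p_v,\,p_v\pm s(e_1+v)\}$, which are also admissible, and put $y=s(\xi+\lambda_v)$. With probability at least $0.98$, we can choose $v\in\Gamma_n$ as a function of $\omega_1$ alone so that $1/16\le|y(\omega_1)|\le1$. Condition on such an $\omega_1$. The other frequencies remain independent standard Gaussians.

The true weight of the middle point has modulus $\alpha=\frac49\E(1-\cos y)^2\asymp n^{-2}$, so the true first birth time is at most $\alpha$. Its RFF weight has modulus $\frac{\alpha}{t}\sum_jX_j$, where $X_j=\frac{4}{9\alpha}(1-\cos y(\omega_j))^2$. Here $X_1\ge cn^2$, while the other $X_j$ are independent, with mean $1$ and variance at most $C$. By Chebyshev's inequality, with probability at least $0.99$,
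\[
\frac1t\sum_jX_j\ge1+\frac{cn^2-1-C\sqrt t}{t}\ge1+\frac{cn^2}{2t}>1+\e .
\]
We used $\sqrt t\le Cn^{3/2}$ and took $c_3$ small. The RFF weights of the outer points have modulus at least $\|\sin y\|_t^2$. By~\eqref{eq:small} for the indices $j\ge2$, and by the choice of $y(\omega_1)$, this is at least $cs^2\ge2\alpha$. So every vertex is born after time $(1+\e)\alpha$.

In each step the exceptional events have total probability less than $1/4$. If $t\le ct^*$ with $c$ small, then $t$ lies in the range of at least one step.
\end{proof}

\subsection{Arbitrary Embeddings}

\begin{proof}[Proof of Theorem~\ref{thm:none}]
Take $d=\tau=1$ and $k=N-2$, and list $\Gamma_k=\{v_1,\dots,v_J\}$. Put $r_j=4^{-j}r_0$, where $r_0$ is small. At both points $\pm r_je_1$, place a bump of scale $r_j$ and direction $v_j$. The supports are disjoint and avoid the origin. By Lemma~\ref{lem:bump}, the graph over $\Sigma$ is a smooth closed curve $\M\subset\R^N$ of reach at least $1$ and length at most $C$. It contains $0$ and the points $x_j^\pm=(\pm r_je_1,\kappa r_j^2v_j)$.

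\textbf{Second differences.} For a map $f$ on $\M$, put $f_j=r_j^{-2}\bigl(f(x_j^+)+f(x_j^-)-2f(0)\bigr)$. With $\xi=\lambda_{e_1}$,
\[
\psi_j=2r_j^{-2}\bigl(\cos(r_j\xi)e^{i\kappa r_j^2\lambda_{v_j}}-1\bigr)\longrightarrow-\xi^2+2i\kappa\lambda_{v_j}
\]
in $L^2$ as $r_0\to0$, uniformly in $j$. Fix $r_0$ so small that every probability vector $a$ satisfies
\begin{equation}\label{eq:cone}
\Bigl|\,\Bigl\|\sum_ja_j\psi_j\Bigr\|^2-3-4\kappa^2\Bigl|\sum_ja_jv_j\Bigr|^2\Bigr|\le\frac{\kappa^2}4 .
\end{equation}

\textbf{A faithful map preserves their convex hull.} Let $f:\M\to\R^{N-3}$ be $\e$-faithful on all samples. Two-point samples show that $f$ is continuous. Every finitely supported probability measure $\nu$ on $\M$ is a weak limit of uniform measures on samples that contain $0$. Passing to the limit in the weight of $0$, we find that $|f(0)-\int f\,d\nu|^2$ is within a factor $1\pm\e$ of $\|\psi(0)-\int\psi\,d\nu\|^2$. Let $\nu$ give each of $x_j^\pm$ a mass proportional to $a_jr_j^{-2}$. Then
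\begin{equation}\label{eq:hull}
(1-\e)\Bigl\|\sum_ja_j\psi_j\Bigr\|^2\le\Bigl|\sum_ja_jf_j\Bigr|^2\le(1+\e)\Bigl\|\sum_ja_j\psi_j\Bigr\|^2 .
\end{equation}

\textbf{Two measures with the same image.} For $v\in S^{k-1}$, let $a(v)$ be the probability vector with $a_j(v)$ proportional to $(\langle v,v_j\rangle-\frac12)_+$. It is well defined and continuous in $v$. The vector $\sum_ja_j(v)v_j$ has length at least $1/2$, and it is an odd function of $v$ because $\Gamma_k=-\Gamma_k$.

The map $v\mapsto\sum_ja_j(v)f_j$ sends $S^{k-1}$ continuously into $\R^{k-1}$. By the Borsuk--Ulam theorem, it takes the same value at some pair $v,-v$. So the middle term of~\eqref{eq:hull} is the same for $a(v)$ and for $\frac12(a(v)+a(-v))$. By~\eqref{eq:cone}, the corresponding values of $\|\sum_ja_j\psi_j\|^2$ are at least $3+\frac34\kappa^2$ and at most $3+\frac14\kappa^2$. Hence
\[
(1-\e)\bigl(3+\tfrac34\kappa^2\bigr)\le(1+\e)\bigl(3+\tfrac14\kappa^2\bigr),
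\]
which forces $\e\ge\kappa^2/14$. The theorem holds with $\e_0=\kappa^2/15$.
\end{proof}

\appendix
\section{Concentration Inequality for Products}\label{sec:conc}

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
Recall that $t\ge\ell/\e^2$, $T^{-3}=\e$ and $e^{-\ell}\le\delta$. By taking real and imaginary parts, we may assume that the functions are real. All bounds on empirical norms of members of $\A$ below refer to the event on which (a) and (b) hold.

\textbf{Truncation.} Let $\tilde f$ be $f$ clipped to $[-T,T]$. By (b) and the bound on $\|f\|_5$, under both $\E_t$ and $\E$ the mean of $|\tilde f|^5$ is at most $C$, and the mean of $f^2\mathbf 1_{|f|>T}$ is at most $C\e$. Moreover,
\begin{equation}\label{eq:clip}
\max\bigl\{|fg-\tilde f\tilde g|,\ |fg-\tilde fg|\bigr\}\le f^2\mathbf 1_{|f|>T}+g^2\mathbf 1_{|g|>T}.
\end{equation}
So clipping one or both factors changes $(\E_t-\E)fg$ by at most $C\e$.

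Let $f_k$ be the clipped version of $\pi_kf$, and let $f_{-1}=0$. Clipping is $1$-Lipschitz, so by (a), $f_k\to\tilde f$ at every $\omega_j$. H\"older's inequality $\|h\|_{t,4}\le\|h\|_{t,1}^{1/16}\|h\|_{t,5}^{15/16}$ gives
\begin{equation}\label{eq:link}
\|f_k\|_{t,4}\le C,\qquad\|f_k-f_{k-1}\|_{t,4}\le C2^{-k/32}\qquad(k\ge0).
\end{equation}
Put $x_k=C_1\ell(k+1)$. For a large enough constant $C_1$, events of probability $Ce^{-x_k}$ can be excluded for all quadruples $(f_k,f_{k-1},g_k,g_{k-1})$ and all $k$, at a total cost of $Ce^{-\ell}$.

\textbf{Part (i).} The products $\tilde f\tilde g$ have variance at most $C$. By (P5), it suffices to bound $t^{-1}\sum_j\zeta_j(\tilde f\tilde g)(\omega_j)$ uniformly by $C\e$. Write $\tilde f\tilde g=\sum_{k\ge0}(f_kg_k-f_{k-1}g_{k-1})$. By~\eqref{eq:link}, the $k$th term has empirical $L^2$ norm at most $C2^{-k/32}$. Given the frequencies, Hoeffding's inequality bounds its contribution by $C2^{-k/32}\sqrt{x_k/t}$, except with probability $2e^{-x_k}$. The sum over $k$ is at most $C\sqrt{\ell/t}\le C\e$.

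\textbf{Part (ii).} Products of two linear forms are handled by polarization and (P4), applied to the vectors $(b\pm b')/2$ with $b,b'\in B$.

For mixed products, Lemma~\ref{lem:split}(ii) and~\eqref{eq:crit} show that, with probability at least $1-\delta$, all $\lambda_b$ with $b\in B$ satisfy (b). By~\eqref{eq:clip} and (P5), it is then enough to prove that
\[
\sup_{f\in\A}\,\sup_{b\in B}\Bigl|\Bigl\langle b,\sum_j\zeta_j\tilde f(\omega_j)\,\omega_j\Bigr\rangle\Bigr|\le C\e t .
\]
Fix an increment $h=f_k-f_{k-1}$, and put $Y=\sum_j\zeta_jh(\omega_j)\omega_j$. The function $h$ depends only on $\Pi\omega$, where $\Pi$ is a deterministic orthogonal projection of rank at most two.

Let $u$ belong to an orthonormal basis of the range of $\Pi$. By Hoeffding's inequality and (P1), except with probability $3e^{-x_k}$,
\[
|\langle Y,u\rangle|\le\sqrt{2tx_k}\,\|h\|_{t,4}\|\lambda_u\|_{t,4}
\qquad\text{and}\qquad
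\|\lambda_u\|_{t,4}\le3^{1/4}+t^{-1/4}\sqrt{2x_k}\le C\sqrt{k+1}.
\]
The last step uses $t\ge\ell^2$. Next, given the signs and the vectors $\Pi\omega_j$, the vector $(I-\Pi)Y$ is distributed as $\sqrt t\,\|h\|_t(I-\Pi)\omega$. Jensen's inequality gives $\E\sup_B|\langle b,(I-\Pi)\omega\rangle|\le W(B)$. So by (P1), except with probability $e^{-x_k}$,
\[
\sup_{b\in B}|\langle b,(I-\Pi)Y\rangle|\le\sqrt t\,\|h\|_t\bigl(W(B)+\sqrt{2x_k}\bigr).
\]
Exclude these events for all increments, use~\eqref{eq:link}, and sum over $k$. The result is at most
\[
C\sqrt t\sum_{k\ge0}2^{-k/32}\bigl(W(B)+(k+1)\sqrt\ell\,\bigr)\le C\sqrt t\,\bigl(W(B)+\sqrt\ell\,\bigr)\le C\e t .\qedhere
\]
\end{proof}

\end{document}
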